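\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Prediction with response-dependent missing labels:\\ near-optimal rates in polynomial time\\ for every feature distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When small events go unrecorded, a zero in the data can mean that nothing happened or that something was missed. Song, Raskutti and Willett describe such data by a logistic model for occurrence, an exponential model for magnitude and a known detection function. Their guarantees for the non-convex likelihood require well-conditioned features and very rare misses, and deteriorate exponentially in the size $R$ of the linear predictors. We determine what is possible without these conditions. For every distribution of the $d$ features and every nondecreasing detection function, we give a polynomial-time predictor whose error from $n$ samples is $\sqrt{d/n}$ times a polylogarithm of $nR$. This is the minimax rate up to the logarithmic factor. The predictor does not come from a single fitted parameter pair, and this is unavoidable: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method that returns parameters attains even a small constant error, although the model is correctly specified. We also prove polynomial-time learnability for a general class of magnitude distributions and detection functions, which includes zero-inflated Poisson regression and the double-hurdle model.
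\end{abstract}

\section{Introduction}
Many datasets record an event only when it is large enough to be noticed. A satellite overlooks small fires, and a surveillance system overlooks mild infections. The overlooked events enter the data as zeros, next to the cases in which nothing happened. A predictor trained on such data has to work out which zeros are real.

\citet{SRW} proposed the positive-unlabeled occurrence-magnitude mixture (PU-OMM) for this situation. Given features $\x\in\R^d$, an event occurs with probability $\sigma(\x^\top\theta)$, where $\sigma$ is the logistic function. Its magnitude is exponential with mean $e^{\x^\top\beta}$, and an event of magnitude $y$ is recorded with a known probability $\Gamma(y)$. The recorded response $Z$ then satisfies
\begin{equation}\label{eq:product}
\P(Z>0\mid \x)=\sigma(\x^\top\theta)\,\phi(\x^\top\beta),
\end{equation}
where $\phi$ is the chance that an event is detected. The likelihood is not concave. For $\Gamma(y)=1-e^{-\lambda y}$, \citet{SRW} show that projected gradient descent nevertheless attains a near-parametric rate, under restrictive conditions. The features must be bounded and well conditioned. The constants grow exponentially in a bound $R$ on the linear predictors. Moreover their Assumption A4, with the constant given in their supplement, makes the chance of missing an event exponentially small in $R$. The theory thus leaves out the case in which many labels are missing. They also pose the treatment of other magnitude models and missingness mechanisms as an open challenge.

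There is a reason to expect difficulty. When $R$ is large, \eqref{eq:product} is close to the indicator of an intersection of two halfspaces, and no polynomial-time algorithm is known for learning such intersections under arbitrary distributions. The magnitudes carry extra information about $\beta$, but only where events are recorded. They may say nothing about the regions that contain only zeros, which is where the two kinds of zero are confounded.

In this paper we show that this partial information is enough to predict at nearly the minimax rate in polynomial time, whatever the features and however many labels are missing. We also show that it is not enough to fit the parameters in polynomial time.

\subsection{Related Work}

\noindent{\bf Zero-inflated and positive-unlabeled models:} The closest work is \citet{SRW}. The structure \eqref{eq:product} also appears in the double-hurdle model \citep{Cragg}, cure models \citep{Farewell}, zero-inflated Poisson regression \citep{Lambert} and occupancy models \citep{MacKenzie}. For binary responses, products of two logistic functions are studied by \citet{Rejchel} and \citet{Tomo}. We know of no earlier polynomial-time guarantee for these models that holds for arbitrary features with a sample size polylogarithmic in $R$.

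\vspace{1em}
\noindent{\bf Truncated regression:} Polynomial-time algorithms exist for Gaussian linear regression with a known truncation set \citep{DGTZ} and with an unknown union of intervals \citep{KMKC}. These models have a single linear index and no structural zeros. The guarantees concern parameter recovery, and they assume a lower bound on the survival probability and well-conditioned observed features.

\vspace{1em}
\noindent{\bf Noisy halfspaces and monotone links:} A single monotone link can be fitted with the convex matching loss \citep{Auer,Kakade}, at a cost polynomial in the parameter norm. Our subroutine for one link borrows several ideas from the literature on noisy halfspaces. It repeatedly sets aside points that can be predicted safely \citep{BFKV,DGT,CKMY}, it perturbs the convex loss slightly \citep{DGT}, and it rescales the points \citep{DKT}. The scales are approximate $\ell_1$ Lewis weights \citep{CohenPeng}. We prove the subroutine's guarantee in full, because we need it for biased and unbounded labels. Our extension to general magnitudes uses outlier removal in the manner of \citet{DV}.

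\vspace{1em}
\noindent{\bf Improper prediction:} A predictor is \emph{proper} if it belongs to the model being fitted. Leaving the model can remove computational barriers \citep{PittValiant} and, in logistic regression, an exponential dependence on the norm \citep{Foster,Mourtada}. Our leave-one-out arguments follow \citet{ForsterWarmuth} and \citet{Mourtada}, and our label correction is an instance of Neyman orthogonalization \citep{Chernozhukov}. Proper learning of two halfspaces is NP-hard \citep{BlumRivest}. That reduction does not carry over to our model, because the magnitudes of its positive examples would reveal the hidden solution.

\subsection{Contributions}
Our results are the following:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item A polynomial-time predictor for the PU-OMM model with error $O(\log^4(nR)\sqrt{d/n})$, for any nondecreasing $\Gamma$, any $\beta$ and any feature distribution with $\E|\x^\top\theta|\le R$ (Theorem~\ref{thm:upper});
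\item A minimax lower bound of order $\sqrt{d/n}$ (Theorem~\ref{thm:lower});
\item A proof that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time proper method attains a small constant error in the same setting (Theorem~\ref{thm:hard}); and
\item Polynomial-time learnability for magnitude families with a monotone likelihood ratio whose recorded values remain informative, with no monotonicity required of $\Gamma$ (Theorem~\ref{thm:general}).
\end{enumerate}

\subsection{Notation}
The letter $C$ denotes an absolute constant that may change from line to line. We write $G^+$ for the pseudo-inverse of a matrix $G$, $\TV$ for total variation distance, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. We use Bernstein's inequality \citep[Theorem 2.8.2]{Vershynin} in the following form. If the $\xi_i$ are independent and centered with $\|\xi_i\|_{\psi_1}\le K$, then for fixed coefficients $c=(c_i)$ and $s\ge1$,
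\begin{equation}\label{eq:bern}
\P\Big(\Big|\sum_i c_i\xi_i\Big|>CK\|c\|_2\,s\Big)\le 2e^{-s}.
\end{equation}

\section{Model and Algorithm}
\subsection{Problem Set-up}
The features $\x\in\R^d$ have an arbitrary unknown distribution. Put
\[
p=p(\x)=\sigma(\x^\top\theta),\qquad b=b(\x)=\x^\top\beta,\qquad g_b(y)=e^{-b}\exp(-ye^{-b})\quad(y>0).
\]
The true response $Y$ has density $g_b$ with probability $p$, and is zero otherwise. The recorded response is $Z=Y$ with probability $\Gamma(Y)$, and is zero otherwise. The function $\Gamma:(0,\infty)\to[0,1]$ is known, nondecreasing and not identically zero. This covers $\Gamma(y)=1-e^{-\lambda y}$ for every $\lambda>0$, as well as hard thresholds. We write
\[
U=\one\{Z>0\},\qquad \phi(b)=\int\Gamma(y)g_b(y)\,dy,\qquad q=q(\x)=p\,\phi(b)=\E[U\mid\x].
\]

From $n$ independent observations $(\x_i,Z_i)$ and a new point $\x$, a predictor returns an occurrence probability $\wh p$ and a log-mean magnitude $\wh b$. Its loss is
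\begin{equation}\label{eq:loss}
\ell(\x)=\int\Gamma(y)\,\big|\wh p\,g_{\wh b}(y)-p\,g_b(y)\big|\,dy .
\end{equation}
This is the $L^1$ error in the density of the \emph{true} response, weighted by the detection probability. Some weighting is necessary for a uniform guarantee: if $\Gamma(0+)=0$ and $b\to-\infty$, then nothing is recorded whatever the value of $p$. The total variation distance between the predicted and actual laws of $Z$ given $\x$ lies between $\ell(\x)/2$ and $\ell(\x)$. A predictor is proper if $\wh p=\sigma(\x^\top\wh\theta)$ and $\wh b=\x^\top\wh\beta$ for a pair $(\wh\theta,\wh\beta)$ computed from the training data.

\subsection{Unbiased magnitudes and corrected labels}

\noindent{\bf Undoing the selection.} Changing $\Gamma$ at countably many points, we may write $\Gamma(y)=\P(V<y)$ for a random threshold $V\in[0,\infty]$. Given a recorded magnitude $Z>0$, draw $V'$ from the law of $V$ conditioned on $V<Z$, and set
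\begin{equation}\label{eq:T}
T=\log(Z-V')+\gamma_E,
\end{equation}
where $\gamma_E$ is Euler's constant. Because the exponential distribution is memoryless, $T$ is free of selection bias. The next lemma states this, together with the properties of $\phi$ that we need.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Given $\x$ and $Z>0$, the variable $T-b$ has a fixed distribution with mean zero, variance less than $2$ and finite sub-exponential norm.
\item[(b)] We have $0\le\phi'\le\phi\log(1/\phi)$ and $|\phi''|\le1$.
\item[(c)] For all $b,b'$, with $\delta=b-b'$,
\[
\big|\sqrt{\phi(b)}-\sqrt{\phi(b')}\big|\le|\delta|/2,\qquad
\int\Gamma\,|g_b-g_{b'}|\le\sqrt{\phi(b)}\,|\delta|+\delta^2/4 .
\]
\end{enumerate}
\end{lemma}

\noindent{\bf The trusted set.} Let $n_1=\lfloor n/2\rfloor$. We run least squares on the recorded events among the first $n_1$ observations:
\begin{equation}\label{eq:ols}
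G=\sum_{j\le n_1:\,U_j=1}\x_j\x_j^\top,\qquad
\wh\beta=G^+\sum_{j\le n_1:\,U_j=1}T_j\x_j,\qquad \wh b(\x)=\x^\top\wh\beta .
\end{equation}
The matrix $G$ may be singular, and $\wh\beta$ may be far from $\beta$. However, we can tell where $\wh b$ is reliable. Let $h(\x)=\x^\top G^+\x$ if $\x$ is in the range of $G$, and $h(\x)=\infty$ otherwise. With $\tau=\sqrt{d/n}$, define
\begin{equation}\label{eq:trust}
\T=\{\x:\ h(\x)\le\tau,\ \ \phi(\wh b(\x))\ge1/n\}.
\end{equation}
Outside $\T$ we predict that no event occurs. That region may hold most of the features, but it holds few recorded events.

\vspace{1em}
\noindent{\bf Correcting the labels.} On $\T$ we would like to treat $U$ as a label with mean $\phi(\wh b)\sigma(\x^\top\theta)$, so that only one index is unknown. This is wrong by an amount of order $\sqrt\tau$, while giving up the complement of $\T$ costs $d/(n\tau)$. The best balance between these two bounds is $(d/n)^{1/3}$. To do better, we let each recorded magnitude correct its own label. With $\psi=\phi'/\phi$, define
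\begin{equation}\label{eq:W}
W=\one\{\x\in\T\}\,U\,\big\{1-\psi(\wh b)(T-\wh b)\big\},\qquad
F(\x,u)=\one\{\x\in\T\}\,\phi(\wh b)\,\sigma(u).
\end{equation}
For $\x\in\T$ the mean of $W$ is $p\,\phi(b)\{1-\psi(\wh b)(b-\wh b)\}$, which differs from $F(\x,\x^\top\theta)$ only at second order in $b-\wh b$. The two errors become $\tau$ and $d/(n\tau)$, up to logarithms, and they balance at $\sqrt{d/n}$.

\subsection{Algorithm}
Algorithm~\ref{alg:main} is the complete predictor. In it, $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[tbhp]
\KwIn{Data $(\x_i,Z_i)_{i=1}^n$, bound $R$, query point $\x$}
Compute $T_i$ from \eqref{eq:T} for each recorded event\;
Compute $\wh\beta$ and $\T$ from \eqref{eq:ols} and \eqref{eq:trust}\;
Compute $W_i$ from \eqref{eq:W} for $i>n_1$\;
Obtain $\wh u$ from Algorithm~\ref{alg:sub}, applied to $(\x_i,W_i)_{i>n_1}$ and the query $\x$, with $K=C_0\log n$ and $\zeta=C_0\tau\log^2n$\;
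\Return $\wh p=\one\{\x\in\T\}\sigma(\wh u)$ and $\wh b=\x^\top\wh\beta$\;
\caption{Occurrence and magnitude prediction}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:sub} fits the remaining index. It receives $m\ge d$ points, one of which is the unlabeled query. We write $F_i=F(\x_i,\cdot)$. The algorithm keeps an active set $A$, an estimate $z$ of $(\x_i^\top\theta)_{i\in A}$, and a bound $N$ on the $\ell_1$ error of $z$. Each round sets aside the points at which the link is nearly flat, and halves $N$ on the others.

Let $E_A=\{(\x_i^\top\vartheta)_{i\in A}:\vartheta\in\R^d\}$ and $Q=\sqrt{3dm}$. The points are rescaled as follows.

\begin{lemma}\label{lem:weights}
For any $A\subseteq\{1,\dots,m\}$ one can compute in polynomial time scales $s_i\ge\sqrt{d/m}$ such that $\sum_{i\in A}s_i\le Q$ and $H_{ii}\le2s_i^2$ for all $i\in A$. Here $H$ is the orthogonal projection onto $\{(v_i/s_i)_{i\in A}:v\in E_A\}$.
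\end{lemma}

Given tolerances $\eta_i,t_i>0$, the algorithm fits the perturbed link
\begin{equation}\label{eq:link}
\wt F_i(u)=\operatorname{median}\Big\{F_i(u)-\eta_i,\ \ \frac{F_i(u-t_i)+F_i(u+t_i)}2,\ \ F_i(u)+\eta_i\Big\}.
\end{equation}
This link is nondecreasing, so the fitting step is a convex problem. Over the set $\mathcal K=\{v\in E_A:\|v-z\|_1\le N\}$, it asks for a point $u\in\mathcal K$ satisfying the approximate optimality condition
\begin{equation}\label{eq:gap}
\sum_{i\in A}\frac{(\wt F_i(u_i)-\wt W_i)(u_i-v_i)}{s_i}\le\nu N\qquad\text{for all }v\in\mathcal K .
\end{equation}

\begin{algorithm}[tbhp]
\KwIn{$m$ points including the query, labels $W_i$ for the others, link $F$, numbers $R,K,\zeta$}
Shuffle the points. Set $L=\lceil\log_2(m^2R)\rceil$ and $\nu=C_0KL\log m+\zeta\sqrt{m/d}$\;
Set $A=\{1,\dots,m\}$, $z=0$ and $N=m^2R$\;
\For{$k=1,\dots,L$}{
Compute $(s_i)_{i\in A}$ by Lemma~\ref{lem:weights}, and set $\eta_i=10\nu s_i$ and $t_i=Ns_i/(10Q)$\;
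Draw independent coins $B_i\sim\mathrm{Ber}(1/(2L))$, except that $B_i=0$ for the query\;
Set $\wt W_i=2LB_iW_i$, and find $u\in\mathcal K$ satisfying \eqref{eq:gap}\;
Call $i\in A$ \emph{flat} if $F_i(u_i+t_i)-F_i(u_i-t_i)\le2\eta_i$, and set $\wh u_i=u_i$ for such $i$\;
Remove from $A$ the flat indices and those with $B_i=1$\;
Set $z=(u_i)_{i\in A}$ and $N=N/2$\;
}
Set $\wh u_i=z_i$ for $i\in A$, and \Return the value $\wh u$ assigned to the query\;
\caption{Fitting one monotone link}\label{alg:sub}
\end{algorithm}

Running times count arithmetic operations, evaluations of elementary functions and of $\phi$ and $\phi'$, and random draws. For $\Gamma(y)=1-e^{-\lambda y}$ everything is explicit: $\phi(b)=\sigma(b+\log\lambda)$, $\psi=1-\phi$, and $V'$ is a truncated exponential variable.

\section{Theoretical Guarantees}
Our main result needs one assumption. All proofs are in the Supplementary Material.

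\begin{assumption}\label{a1}
A number $R\ge1$ is given such that $\E|\x^\top\theta|\le R$.
\end{assumption}

Nothing is assumed about $\beta$, the covariance of $\x$ or the fraction of missing labels. Since $R$ enters only through its logarithm, a very loose bound will do. We begin with the guarantee for the subroutine.

\begin{proposition}\label{prop:sub}
Let $(\x_i,W_i)$, $i\le m$, be i.i.d.\ with $m\ge\max(d,2)$, let $\x=\x_m$ be the query, and assume {\bfseries A\ref{a1}}. Let each $F(\x,\cdot):\R\to[0,1]$ be nondecreasing and $1$-Lipschitz. Suppose that, outside a set of $\x$ of probability $\alpha$, we have $|\E[W\mid\x]-F(\x,\x^\top\theta)|\le\zeta$ and the conditional sub-exponential norm of $W$ is at most $K$, where $K\ge1$. Then Algorithm~\ref{alg:sub} satisfies
\[
\E\big|F(\x,\wh u)-F(\x,\x^\top\theta)\big|\le C\Big\{KL^2\log m\,\sqrt{d/m}+L\zeta+m\alpha\Big\}.
\]
Its running time is polynomial in $m$, $\log R$ and $\log(2+\max_i|W_i|)$.
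\end{proposition}

The proposition needs the bias to be small at essentially every point, and a bound on its average would not suffice. The trusted set and the corrected labels provide this. In the next theorem, expectations are over the training data, the algorithm's randomness and an independent query.

\begin{theorem}\label{thm:upper}
Assume {\bfseries A\ref{a1}} and $n\ge\max(4,2d)$, and put $\epsilon_n=\log^2(n)\log^2(nR)\sqrt{d/n}$. For every feature distribution, every $\beta$ and every nondecreasing $\Gamma$, Algorithm~\ref{alg:main} runs in expected time polynomial in $n$ and $\log R$, and
\begin{equation}\label{eq:main}
\E\,\ell(\x)\le C\epsilon_n,\qquad
\E\big[\phi(b)\,|\wh p-p|\big]\le C\epsilon_n,\qquad
\E\big[q\min\{1,(\wh b-b)^2\}\big]\le\frac{8d}{n}.
\end{equation}
\end{theorem}

These bounds control predictions of the unobserved response $Y$. If $f(0)=0$ and $|f|\le\Gamma$, the predicted value of $\E[f(Y)\mid\x]$ is wrong by at most $\ell(\x)$. Thus $\P(Y>y\mid\x)$ is predicted with mean error at most $C\epsilon_n/\Gamma(y)$. For $\Gamma(y)=1-e^{-\lambda y}\ge\lambda y/(1+\lambda y)$, the capped mean $\E[\min(Y,M)\mid\x]$ is predicted with mean error at most $C(M+1/\lambda)\epsilon_n$. Finally, for every $t>0$,
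\[
\E|\wh p-p|\le C\epsilon_n/t+\P(\phi(b)<t).
\]
Since $\phi>0$, the true occurrence probability is estimated consistently in every fixed instance.

\begin{theorem}\label{thm:lower}
Suppose that $\Gamma(y)\to1$ as $y\to\infty$ and that $n\ge d$. For every predictor there is an instance satisfying {\bfseries A\ref{a1}} with $R=1$ on which $\E\,\ell(\x)\ge\frac1{20}\sqrt{d/n}$.
\end{theorem}

The lower bound applies in particular to $\Gamma\equiv1$. In the loss \eqref{eq:loss}, missing labels and polynomial running time together therefore cost at most a logarithmic factor. The situation is different for methods that return parameters.

\begin{theorem}\label{thm:hard}
Fix $\lambda>0$ and let $\Gamma(y)=1-e^{-\lambda y}$. There is a constant $c_\lambda>0$ with the following property. Suppose that, for some integer $j\ge1$ and all large $d$, a randomized polynomial-time algorithm takes $n=d^j$ observations from any instance with
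\[
\|\x\|_2\le2,\qquad \|\theta\|_2\le n^5,\qquad\|\beta\|_2\le n^5,
\]
and with probability at least $1/2$ returns a pair $(\wh\theta,\wh\beta)$ whose proper predictor has $\E_\x\,\ell(\x)\le c_\lambda$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The returned parameters may have any norm, and they need not be close to the true ones. For $j=2$, Algorithm~\ref{alg:main} has error $O(d^{-1/2}\log^4d)$ on all these instances. In contrast, unless $\mathrm{NP}=\mathrm{RP}$, projected gradient descent, EM and every other polynomial-time attempt to maximize the likelihood has constant error on some of them.

The obstacle is purely computational. Run Algorithm~\ref{alg:main} on half the data. Then search a $1/n$-net of the parameter set, of size $e^{O(d\log n)}$, for the proper predictor closest to it on the other half of the features. The distance \eqref{eq:loss} is at most $2$ and is Lipschitz in the two indices. Hoeffding's inequality and the triangle inequality therefore give error $O(\epsilon_n)$ for this exhaustive search.

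\paragraph{Extension to other magnitude models:} Now let $g_b$ be any known family of densities with respect to a fixed measure on $\R$, and let $\Gamma$ be any known measurable function with values in $[0,1]$. Let $U$ indicate that an event is recorded, define $\phi$ and $q$ as before, and let $\bar g_b=\Gamma g_b/\phi(b)$ be the density of a recorded magnitude. We assume that $\phi$ and the distribution function of $\bar g_b$ can be evaluated.

\begin{assumption}\label{a2}
The family has a monotone likelihood ratio: $g_u(y')g_b(y)\ge g_u(y)g_b(y')$ whenever $u>b$ and $y'>y$. The function $\phi$ is positive and $1$-Lipschitz. There is a known $\kappa\ge1$ such that
\begin{equation}\label{eq:info}
\TV(\bar g_b,\bar g_{b\pm t})\ge t^\kappa/\kappa\qquad\text{whenever }0<t\le\phi(b)/2 .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:general}
Assume {\bfseries A\ref{a2}}, $\E\|\x\|_2\le1$ and $\|\theta\|_2,\|\beta\|_2\le R$, where $R\ge1$ is given. For every $\epsilon\in(0,1)$ there is a predictor with
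\[
\E\big[\phi(b)\,|\wh p-p|+q\min\{1,|\wh b-b|\}\big]\le\epsilon
\]
whose sample size and running time are polynomial in $d$, $1/\epsilon$ and $\log R$, for fixed $\kappa$.
\end{theorem}

In Section~\ref{sec:examples} we verify {\bfseries A\ref{a2}} for zero-inflated Poisson regression, and for unit-variance Gaussian or exponential magnitudes with an arbitrary $\Gamma$. The Gaussian case with $\Gamma(y)=\one\{y>0\}$ is the double-hurdle model with independent hurdles and known variance. The exponential case with $\Gamma(y)=\one\{y\le y_0\}$ is a cure model with fixed follow-up. In Theorems~\ref{thm:upper} and~\ref{thm:general}, the logistic function may be replaced by any known nondecreasing $1$-Lipschitz link, such as the probit, because the proofs use nothing else about it.

Condition \eqref{eq:info} excludes occupancy models, in which the magnitude is a binomial count with a logistic link. For large parameters their recorded magnitudes are essentially constant, and predicting $U$ becomes the problem of learning an intersection of two halfspaces.

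\section{Discussion and Conclusion}
We have shown that occurrence and magnitude can be predicted from response-dependent missing labels at nearly the minimax rate in polynomial time, with no restriction on the amount of missingness. In the same generality, fitting the parameters is NP-hard. Some conditions of the kind imposed by \citet{SRW} are thus needed to justify likelihood methods, but they are not needed for prediction.

Like the theory of \citet{SRW}, our results take $\Gamma$ as known and the model as correctly specified. We have not optimized the constants or logarithmic factors, and we have not evaluated the algorithm on data. The rate in Theorem~\ref{thm:general} is polynomial but far from $\sqrt{d/n}$. Our optimal rate relies on an unbiased estimate of the index from a single recorded magnitude, and we do not know whether that rate can be attained in polynomial time for zero-inflated Poisson regression.

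\newpage
\appendix
\begin{center}{\bfseries SUPPLEMENTARY MATERIAL}\end{center}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
(a) Let $Y\sim g_b$ be independent of $V$. Given $\x$ and $Z>0$, the pair $(Z,V')$ has the law of $(Y,V)$ conditioned on $V<Y$. Given $V=v$ and $Y>v$, the excess $Y-v$ is exponential with mean $e^b$. Hence $T-b$ is distributed as $\log E+\gamma_E$ with $E$ standard exponential. This variable has mean zero, variance $\pi^2/6$ and exponentially decaying tails.

(b) Put $S=Ve^{-b}$, so that $\phi(b)=\P(Y>V)=\E e^{-S}$. Differentiation gives $\phi'=\E[Se^{-S}]$ and $\phi''=\E[(S^2-S)e^{-S}]$, where $S=\infty$ contributes zero. Both integrands are bounded by $1$ in absolute value. Jensen's inequality for the concave function $-s\log s$, applied to $e^{-S}$, gives $\phi'\le\phi\log(1/\phi)$.

(c) A direct integration gives $\int(\sqrt{g_b}-\sqrt{g_{b'}})^2=2-2/\cosh(\delta/2)\le\delta^2/4$. The first claim is then the triangle inequality in $L^2(\Gamma(y)dy)$. The second follows from
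\[
|g_b-g_{b'}|\le2\sqrt{g_b}\,|\sqrt{g_b}-\sqrt{g_{b'}}|+(\sqrt{g_b}-\sqrt{g_{b'}})^2
\]
and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}
Start with $s_i^2=d/m$. While some $i$ has $H_{ii}>2s_i^2$, double $s_i^2$. Since $H_{ii}\le1$, each index is doubled at most $\log_2m$ times.

We have $H_{ii}=s_i^{-2}\x_i^\top M^+\x_i$ with $M=\sum_{j\in A}s_j^{-2}\x_j\x_j^\top$. A doubling decreases $M$ without changing its range, so no $\x_i^\top M^+\x_i$ ever decreases. Just after $s_i^2$ is doubled we have $\x_i^\top M^+\x_i\ge s_i^4/2$. At termination, every index therefore satisfies $s_i^2=d/m$ or $s_i^2\le2H_{ii}$. Thus $\sum_is_i^2\le d+2\operatorname{tr}H\le3d$, and Cauchy--Schwarz gives $\sum_is_i\le Q$. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}
We may assume $L\le m$, since otherwise the error bound is trivial. Put $u_i^*=\x_i^\top\theta$. We first analyze a \emph{symmetric run}, in which the query also has a label and all $mL$ coins are drawn independently.

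\paragraph{Step 1: the noise in one round.} Suppose that no $\x_i$ lies in the exceptional set. Fix a round. Condition on the shuffled features, all earlier coins, and the labels of the indices that had a coin equal to one in an earlier round. These determine $A$, $s$ and $H$. No label in $A$ has been used, so the variables $\xi_i=\wt W_i-\E[W_i\mid\x_i]$, $i\in A$, are conditionally independent and centered, with sub-exponential norm at most $CKL$.

Row $i$ of $H$ has Euclidean norm $\sqrt{H_{ii}}\le\sqrt2\,s_i$. By \eqref{eq:bern} and a union bound, with probability at least $1-m^{-2}$ we have $|(H\xi)_i|\le C_0KLs_i\log m$ for all $i\in A$. For $v\in E_A$, the vector $(v_i/s_i)$ is fixed by $H$, so $\sum_i\xi_iv_i/s_i=\sum_i(H\xi)_iv_i/s_i$. The bias of each label is at most $\zeta$, and $1/s_i\le\sqrt{m/d}$. Therefore
\begin{equation}\label{eq:noise}
\Big|\sum_{i\in A}\frac{(\wt W_i-F_i(u_i^*))\,v_i}{s_i}\Big|\le\nu\|v\|_1\qquad\text{for all }v\in E_A .
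\end{equation}

\paragraph{Step 2: progress in one round.} Suppose that \eqref{eq:noise} holds and that $\sum_{i\in A}|z_i-u^*_i|\le N$. We claim that
\begin{equation}\label{eq:round}
\sum_{i\in A\text{ not flat}}|u_i-u_i^*|\le\frac N2,\qquad
\sum_{i\in A\text{ flat}}|F_i(u_i)-F_i(u_i^*)|\le60\,\nu Q .
\end{equation}
Put $F_i^\pm=F_i(u_i\pm t_i)$. By \eqref{eq:link}, the number $\wt F_i(u_i)$ is the midpoint of $F_i^-$ and $F_i^+$, clipped to within $\eta_i$ of $F_i(u_i)\in[F_i^-,F_i^+]$. Hence
\begin{equation}\label{eq:between}
\begin{gathered}
|\wt F_i(u_i)-F_i(u_i)|\le\eta_i\quad\text{and}\quad F_i^-\le\wt F_i(u_i)\le F_i^+\quad\text{for all }i,\\
F_i^-+\eta_i\le\wt F_i(u_i)\le F_i^+-\eta_i\quad\text{if $i$ is not flat}.
\end{gathered}
\end{equation}
Define $D_i=(\wt F_i(u_i)-F_i(u_i^*))(u_i-u_i^*)/s_i$. Both $u$ and $(u_i^*)_{i\in A}$ lie in $\mathcal K$, so their $\ell_1$ distance is at most $2N$. Combining \eqref{eq:gap} at $v=u^*$ with \eqref{eq:noise} at $v=u-u^*$ gives $\sum_{i\in A}D_i\le3\nu N$.

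Call $i$ \emph{near} if $|u_i-u_i^*|\le t_i$, and \emph{far} otherwise. Note that $\sum_it_i\le N/10$. For near $i$, the monotonicity of $F_i$ and \eqref{eq:between} give $D_i\ge-\eta_it_i/s_i=-10\nu t_i$. The near indices thus contribute at least $-\nu N$. For far $i$, we have $F_i(u_i^*)\ge F_i^+$ if $u_i^*>u_i$, and $F_i(u_i^*)\le F_i^-$ if $u_i^*<u_i$. By \eqref{eq:between},
\begin{equation}\label{eq:far}
D_i=\frac{|\wt F_i(u_i)-F_i(u_i^*)|\,|u_i-u_i^*|}{s_i}\ge0\quad\text{for far }i,\qquad\sum_{i\text{ far}}D_i\le4\nu N .
\end{equation}

If $i$ is far and not flat, then $|\wt F_i(u_i)-F_i(u_i^*)|\ge\eta_i$, so $D_i\ge10\nu|u_i-u_i^*|$. These indices contribute at most $4N/10$ to the first sum in \eqref{eq:round}, and the near indices contribute at most $N/10$. This proves the first inequality.

If $i$ is flat and near, then $|F_i(u_i)-F_i(u_i^*)|\le F_i^+-F_i^-\le2\eta_i$. If $i$ is far, then \eqref{eq:between} and \eqref{eq:far} give
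\[
|F_i(u_i)-F_i(u_i^*)|\le\eta_i+D_is_i/t_i=\eta_i+10QD_i/N.
\]
The second sum in \eqref{eq:round} is therefore at most $20\nu Q+40\nu Q$, as claimed.

\paragraph{Step 3: all rounds.} By Markov's inequality, $\sum_i|u_i^*|\le m^2R$ with probability at least $1-1/m$. So, outside an event of probability $m\alpha+2/m$, this bound holds and \eqref{eq:noise} holds in every round. The first inequality in \eqref{eq:round} then carries the hypothesis of Step 2 from each round to the next. At the end $N\le1$, so the surviving indices have total error at most $1$ by the Lipschitz condition. An index whose $L$ coins are all zero either becomes flat or survives. Outside the same event, these indices therefore satisfy
\[
\sum_{i:\ \text{all coins zero}}|F_i(\wh u_i)-F_i(u_i^*)|\le60L\nu Q+1 .
\]
The points are i.i.d.\ and shuffled, so the query contributes a fraction $1/m$ of the expectation of this sum. The actual run is the symmetric run conditioned on the query's coins all being zero, an event of probability $(1-1/(2L))^L\ge1/2$. Each error is at most $1$. Hence
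\[
\E|F(\x,\wh u)-F(\x,\x^\top\theta)|\le2\Big\{\frac{60L\nu Q+1}{m}+m\alpha+\frac2m\Big\}.
\]
Substituting $\nu$ and $Q$ gives the stated bound.

\paragraph{Step 4: running time.} The left side of \eqref{eq:gap} equals $\langle\nabla f(u),u-v\rangle$ for the convex function
\[
f(u)=\sum_{i\in A}s_i^{-1}\int_{z_i}^{u_i}\big(\wt F_i(t)-\wt W_i\big)\,dt,
\]
whose gradient is $\sqrt m$-Lipschitz. Suppose that $u\in\mathcal K$ minimizes $f$ to within $1/(32\sqrt m)$. Comparing $u$ with $u+s(v-u)$ for $s=1/(8\sqrt mN)\le1$ gives
\[
\langle\nabla f(u),u-v\rangle\le\frac1{32\sqrt m\,s}+2s\sqrt mN^2=\frac N2\le\frac{\nu N}2\qquad\text{for all }v\in\mathcal K.
\]
Within $E_A$, the set $\mathcal K$ lies between Euclidean balls of radii $N/\sqrt m$ and $N$. The ellipsoid method, which needs only gradients, visits such a point $u$ within $O(d^2\log(m(2+\sup_{\mathcal K}|f|)))$ iterations \citep[Theorem 2.4]{Bubeck}. We can recognize a point satisfying \eqref{eq:gap} by maximizing a linear function over $\mathcal K$ to accuracy $N/4$ at each feasible iterate. \qed

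\subsection{Proof of Theorem~\ref{thm:upper}}
Write $\delta=b(\x)-\wh b(\x)$, $h=h(\x)$ and $\wh\phi=\phi(\wh b)$.

\paragraph{Step 1: least squares.} Condition on $\x$ and on $(\x_j,U_j)_{j\le n_1}$. If $h<\infty$, then
\[
-\delta=\sum_{j\le n_1:\,U_j=1}(\x^\top G^+\x_j)\,(T_j-\x_j^\top\beta),
\]
and the squares of the coefficients sum to $h$. Lemma~\ref{lem:basic}(a) and \eqref{eq:bern} give, conditionally,
\begin{equation}\label{eq:pointwise}
\E\,\delta^2\le2h,\qquad\P\big(|\delta|>C_1\sqrt h\,\log n\big)\le n^{-3},
\end{equation}
for an absolute constant $C_1$.

Next, add an independent pair $(\x,U)$ to the first $n_1$ pairs, and consider the matrix whose rows are the $U_j\x_j^\top$ and $U\x^\top$. Its leverage scores are exchangeable and sum to at most $d$. By the Sherman--Morrison formula the last score is $Uh/(1+h)$, read as $U$ when $h=\infty$. Since $h/(1+h)\ge\min(1,h)/2$ and $n_1+1\ge n/2$,
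\begin{equation}\label{eq:lev}
\E[q\min(1,h)]\le4d/n .
\end{equation}
Together with \eqref{eq:pointwise}, this proves the third bound in \eqref{eq:main}.

For the other two bounds we may assume $\tau\log^4n\le1$, since otherwise $\epsilon_n\ge1$ and both losses are at most $2$.

\paragraph{Step 2: the corrected labels.} Condition on the first $n_1$ observations and their $T_j$. Call $\x$ exceptional if $\x\in\T$ and $|\delta|>C_1\sqrt\tau\log n$. By \eqref{eq:pointwise}, the probability $\alpha$ of the exceptional set has $\E\alpha\le n^{-3}$.

Let $\x\in\T$ be non-exceptional, and put $\psi=\psi(\wh b)$. Lemma~\ref{lem:basic}(b) and $\wh\phi\ge1/n$ give $0\le\psi\le\log n$ and $\wh\phi\psi^2\le1$. In particular $\psi|\delta|\le C_1\sqrt\tau\log^2n\le C_1$. By Taylor's theorem, $\phi(b)=\wh\phi\,(1+\psi\delta)+r$ with $|r|\le\delta^2/2$. Using Lemma~\ref{lem:basic}(a),
\[
\E[W\mid\x]=p\,\phi(b)(1-\psi\delta)=p\,\big\{\wh\phi-\wh\phi\psi^2\delta^2+r(1-\psi\delta)\big\}.
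\]
Hence $|\E[W\mid\x]-F(\x,\x^\top\theta)|\le C\delta^2\le C_0\tau\log^2n$. Also $|W|\le1+C_1+U|T-b|\log n$, so the conditional sub-exponential norm of $W$ is at most $C_0\log n$. Outside $\T$, both $W$ and $F$ vanish.

Proposition~\ref{prop:sub} therefore applies with $m=n-n_1+1$ and $L\le C\log(nR)$. Averaging over the first part of the sample gives
\begin{equation}\label{eq:stage2}
\E\big[\one\{\x\in\T\}\,\wh\phi\,|\wh p-p|\big]\le C\epsilon_n .
\end{equation}

\paragraph{Step 3: the losses.} Outside $\T$ we have $\wh p=0$, so $\ell(\x)=\phi(b)|\wh p-p|=q$. By \eqref{eq:lev}, $\E[q\one\{h>\tau\}]\le4d/(n\tau)=4\tau$. Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:phi}
\phi(b)\le2\wh\phi+\delta^2/2,
\end{equation}
and \eqref{eq:pointwise} gives $\E[\delta^2\one\{h\le\tau\}]\le2\tau$. The points with $h\le\tau$ and $\wh\phi<1/n$ thus contribute at most $2/n+\tau$. In total, $\E[q\one\{\x\notin\T\}]\le7\tau$.

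On $\T$, inequality \eqref{eq:phi} gives $\phi(b)|\wh p-p|\le2\wh\phi|\wh p-p|+\delta^2/2$. With \eqref{eq:stage2}, this proves the second bound in \eqref{eq:main}. For the first bound, the triangle inequality and Lemma~\ref{lem:basic}(c) give
\[
\ell(\x)\le\wh\phi\,|\wh p-p|+p\int\Gamma|g_b-g_{\wh b}|\le\wh\phi\,|\wh p-p|+\sqrt q\,|\delta|+\delta^2/4 .
\]
By Cauchy--Schwarz, \eqref{eq:pointwise} and \eqref{eq:lev}, we have $\E[\sqrt q\,|\delta|\one\{h\le\tau\}]\le\sqrt{8d/n}$. The other two terms have already been bounded on $\T$.

Finally, $\E|W|\le C\log n$ by \eqref{eq:pointwise}, so the expected running time is polynomial by Proposition~\ref{prop:sub}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Assouad's method. Choose $b_0$ with $\phi(b_0)\ge1/2$. Let $\x$ be uniform on the coordinate vectors $\e_1,\dots,\e_d$, let $\beta=(b_0,\dots,b_0)$, and draw $\theta$ uniformly from $\{-t,t\}^d$ with $t=\sqrt{d/n}\le1$.

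The Kullback--Leibler divergence between $\mathrm{Ber}(\sigma(t))$ and $\mathrm{Ber}(\sigma(-t))$ is at most $t^2/2$. By data processing, flipping the sign of $\theta_i$ changes the law of the sample by at most $nt^2/(2d)=1/2$ in divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. The flip changes $q(\e_i)$ by $\phi(b_0)\tanh(t/2)\ge0.23\,t$. Averaged over $\theta$, any estimate of $q(\e_i)$ therefore has mean absolute error at least $\frac12(1-\frac12)\cdot0.23\,t\ge t/20$. Since $\ell(\x)\ge|\wh p\,\phi(\wh b)-q(\x)|$, averaging over $i$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\citet{Hastad} proved that, for CNF formulas with exactly three distinct variables per clause and any $\epsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $7/8+\epsilon$ of the clauses. We use the supposed algorithm to satisfy $92\%$ of the clauses of any satisfiable formula with probability at least $1/3$. Since an assignment can be checked, this gives $\mathrm{NP}=\mathrm{RP}$.

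\paragraph{The constant.} If $\int\Gamma|p_kg_{b_k}-g_0|\to0$ with $p_k\in[0,1]$, then $(p_k,b_k)\to(1,0)$. Indeed, $g_b\to0$ uniformly on $[1,2]$ as $|b|\to\infty$, so the $b_k$ are bounded, and any limit point $(p,b)$ satisfies $pg_b=g_0$. Hence there is $c\in(0,\phi(0)/8]$, depending only on $\lambda$, such that
\begin{equation}\label{eq:c}
\int\Gamma|pg_b-g_0|\le2c\quad\Longrightarrow\quad p>\tfrac12\ \text{ and }\ \phi(b)>\tfrac12\phi(0).
\end{equation}
Set $c_\lambda=c/100$.

\paragraph{The instance.} Let the formula have $d-1$ variables, and index the coordinates by $0,1,\dots,d-1$. By adding unused variables we may take $d$, and hence $n=d^j$, as large as we wish. For a clause on a set $I$ of three variables, with literal signs $\varsigma_i\in\{\pm1\}$, define eight points:
\[
\e_0,\qquad\e_0\pm\e_i\quad(i\in I),\qquad n^{-3}\Big(2\e_0+\sum_{i\in I}\varsigma_i\e_i\Big).
\]
We call them the anchor, the six variable points and the clause point. To draw $\x$, choose a uniform clause and then one of its eight points uniformly. Given a satisfying assignment $a\in\{\pm1\}^{d-1}$, let
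\[
\theta=n^4\,(2,\,3a),\qquad\beta=-n\,(0,\,a).
\]
The norm bounds of the theorem hold for large $d$. The two indices take the following values.
\begin{itemize}
\item At the anchor, $\x^\top\theta=2n^4$ and $\x^\top\beta=0$.
\item At a clause point, $\sum_{i\in I}\varsigma_ia_i\ge-1$. Hence $\x^\top\theta\ge n$, while $|\x^\top\beta|\le3n^{-2}$.
\item At $\e_0-a_i\e_i$ we have $\x^\top\theta=-n^4$, and at $\e_0+a_i\e_i$ we have $\x^\top\beta=-n$. In both cases $q\le(1+\lambda)e^{-n}$.
\end{itemize}
Thus one point of each variable pair gives true zeros and the other gives missed events, and the assignment determines which is which.

\paragraph{Simulating the data.} At variable points output $Z=0$. At the other points draw a magnitude from $g_0$ and record it with probability $\Gamma$. This does not use $a$. By the list above and Lemma~\ref{lem:basic}(c), each simulated observation is within $O(n^{-2})$ in total variation of a genuine one. The same remains true when both are rounded to the finite precision that the algorithm reads. On the simulated sample, the algorithm therefore returns a pair with $\E_\x\ell(\x)\le c_\lambda$ with probability at least $1/2-O(1/n)\ge1/3$.

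\paragraph{Decoding.} Consider such a pair $(\wh\theta,\wh\beta)$. By Markov's inequality, $\P(\ell(\x)>c)\le1/100$. So at least $92\%$ of the clauses have $\ell\le c$ at all eight of their points. We show that the assignment $(\operatorname{sign}\wh\theta_i)_{i\ge1}$ satisfies each of these clauses.

Fix such a clause. For large $n$, the true values at the anchor and the clause point satisfy $\int\Gamma|pg_b-g_0|\le c$, so \eqref{eq:c} applies to the predictions there. This gives
\begin{equation}\label{eq:decode}
\wh\theta_0>0,\qquad\phi(\wh\beta_0)>\tfrac12\phi(0),\qquad2\wh\theta_0+\sum_{i\in I}\varsigma_i\wh\theta_i>0 .
\end{equation}
At each variable point, $\wh p\,\phi(\wh b)\le q+\ell\le2c\le\phi(0)/4$. For each $i\in I$, one of the points $\e_0\pm\e_i$ has $\wh b\ge\wh\beta_0$. There $\phi(\wh b)>\phi(0)/2$, which forces $\wh p<1/2$. Hence $|\wh\theta_i|>\wh\theta_0$. If the assignment violated the clause, the last expression in \eqref{eq:decode} would equal $2\wh\theta_0-\sum_{i\in I}|\wh\theta_i|<-\wh\theta_0<0$, a contradiction. \qed

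\subsection{Proof of Theorem~\ref{thm:general}}
We replace least squares by median regression. Let $\epsilon_0\in(0,1)$ be a working accuracy, fixed at the end, and set
\[
\Lambda=d\log(1+n^4R^2),\qquad\tau=\frac{\Lambda}{\epsilon_0n},\qquad w=\frac{\epsilon_0^3}{\Lambda},\qquad t=\frac{w\epsilon_0}{12}.
\]

\paragraph{Step 1: a statistic with median $b$.} Let $\rho(u,y)=\E\operatorname{sign}(Y_u-y)$, where $Y_u\sim\bar g_u$. The family $\bar g_u$ inherits the monotone likelihood ratio, so it is stochastically increasing and $\rho$ is nondecreasing in $u$. Put $M(u,b)=\E\rho(u,Y_b)$. Then $M$ is nondecreasing in $u$ and $M(u,b)=-M(b,u)$. For $u>b$, the monotone likelihood ratio gives
\[
M(u,b)=\iint\big\{\bar g_u(y')\bar g_b(y)-\bar g_u(y)\bar g_b(y')\big\}_+\ \ge\ \TV(\bar g_u,\bar g_b).
\]
The inequality follows by restricting $y'$ to the set $\{\bar g_u>\bar g_b\}$ and $y$ to its complement.

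For a recorded event $j$, draw $\omega_j$ uniformly from $[-1,1]$. Let $T_j$ be $\inf\{u:\rho(u,Z_j)>\omega_j\}$, clipped to $[-R\|\x_j\|_2,R\|\x_j\|_2]$. Write $b_j=\x_j^\top\beta$. Given $\x_j$ and $U_j=1$, we have $\E\operatorname{sign}(u-T_j)=M(u,b_j)$ for almost every $u$ in that interval. Whenever $b_j+v$ lies in the interval, it follows that
\begin{equation}\label{eq:lad}
\E\big[|b_j+v-T_j|-|b_j-T_j|\big]=\int_0^vM(b_j+s,b_j)\,ds\ \ge\ \one\{\phi(b_j)\ge2t\}\,\frac{t^\kappa}{\kappa}\,(|v|-t)_+ ,
\end{equation}
where the last step uses \eqref{eq:info}.

\paragraph{Step 2: the trusted set.} Start with $J=\{j\le n_1:U_j=1\}$ and $G=R^{-2}I+\sum_{j\in J}\x_j\x_j^\top$. While some $j\in J$ has $\x_j^\top G^{-1}\x_j>\tau$, delete it from $J$ and update $G$. At the end put $\T=\{\x:\x^\top G^{-1}\x\le\tau\}$.

Each deletion multiplies $\det G$ by $1-\x_j^\top G^{-1}\x_j\le e^{-\tau}$. With probability at least $1-1/n$ we have $\sum_j\|\x_j\|_2\le n^2$. In that case $\log\det(R^2G)$ starts at or below $\Lambda$ and stays nonnegative, so there are at most $\epsilon_0n$ deletions. Every undeleted point lies in $\T$. Complements of centered ellipsoids have VC dimension $O(d^2)$, so the uniform law of large numbers \citep[Theorem 8.3.23]{Vershynin} gives
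\begin{equation}\label{eq:untrusted}
\E[q\one\{\x\notin\T\}]\le C(\epsilon_0+d/\sqrt n).
\end{equation}

\paragraph{Step 3: median regression.} Let $\wh\beta$ minimize $f(\beta')=\sum_{j\in J}|\x_j^\top\beta'-T_j|$ over $\|\beta'\|_2\le R$. The expected number of recorded events with $\phi(b_j)<2t$ is at most $2tn$. With probability at least $1-\epsilon_0$ there are at most $2tn/\epsilon_0=wn/6$ of them. Condition on features and indicators $U_j$ for which this holds. They determine $J$ and $G$.

Consider a feasible $\beta'=\beta+\Delta$ with $\Delta^\top G\Delta=wn$, and put $v_j=\x_j^\top\Delta$. For $j\in J$ we have $|v_j|\le\sqrt{\tau wn}=\epsilon_0\le1$. Since $\|\Delta\|_2\le2R$,
\[
\sum_{j\in J}|v_j|\ge\sum_{j\in J}v_j^2\ge wn-4\ge wn/2,
\]
provided that $wn\ge8$. By \eqref{eq:lad},
\[
\E[f(\beta')-f(\beta)]\ge\frac{t^\kappa}{\kappa}\Big(\frac{wn}2-\frac{wn}6-tn\Big)\ge\frac{t^\kappa wn}{4\kappa}.
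\]
Each term of $f(\beta+\Delta)-f(\beta)$ is a $1$-Lipschitz function of $v_j$ that vanishes at zero. By symmetrization and contraction \citep[Theorem 4.12]{LT}, the largest deviation of this difference from its mean over $\Delta^\top G\Delta\le wn$ has expectation at most
\[
4\sqrt{wn}\,\Big(\sum_{j\in J}\x_j^\top G^{-1}\x_j\Big)^{1/2}\le4\sqrt{nd}.
\]
With probability at least $1-\epsilon_0$ the deviation is at most $4\sqrt{nd}/\epsilon_0$. Suppose that
\begin{equation}\label{eq:n}
\frac{4\sqrt{nd}}{\epsilon_0}\le\frac{t^\kappa wn}{8\kappa},
\end{equation}
which also implies $wn\ge8$. Then $f(\beta')\ge f(\beta)+4$ at every feasible point with $\Delta^\top G\Delta=wn$. By convexity, the same holds when $\Delta^\top G\Delta>wn$. Hence $(\wh\beta-\beta)^\top G(\wh\beta-\beta)<wn$, and so
\begin{equation}\label{eq:unif}
|\x^\top(\wh\beta-\beta)|\le\epsilon_0\qquad\text{for every }\x\in\T.
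\end{equation}
Because of the margin $4$, it suffices to compute each $T_j$ by bisection to accuracy $1/n$ and to minimize $f$ to accuracy $1$. Both take polynomial time when $\sum_j\|\x_j\|_2\le n^2$, and otherwise we return an arbitrary prediction.

\paragraph{Step 4: occurrence.} Put $\wh b=\x^\top\wh\beta$. Apply Algorithm~\ref{alg:sub} to the remaining observations with $W=\one\{\x\in\T\}U$ and $F(\x,u)=\one\{\x\in\T\}\phi(\wh b)\sigma(u)$, and return $\wh p=\one\{\x\in\T\}\sigma(\wh u)$.

Inequality \eqref{eq:unif} holds with probability at least $1-2\epsilon_0-1/n$. When it does, $|\phi(\wh b)-\phi(b)|\le\epsilon_0$ on $\T$, so Proposition~\ref{prop:sub} applies with $\zeta=\epsilon_0$, $K=2$ and $\alpha=0$. The loss in the theorem is then at most $\phi(\wh b)|\wh p-p|+2\epsilon_0$ on $\T$, and at most $2q$ outside $\T$. By \eqref{eq:untrusted}, its expectation is at most
\[
C\big\{\epsilon_0\log(nR)+\log^3(nR)\sqrt{d/n}+d/\sqrt n\big\}.
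\]
Take $\epsilon_0=\epsilon/(2C\log(nR))$. Then \eqref{eq:n} holds, and the last display is at most $\epsilon$, once $n$ exceeds a polynomial in $d$, $1/\epsilon$ and $\log(nR)$ of degree $O(\kappa)$. This is achieved by an $n$ that is polynomial in $d$, $1/\epsilon$ and $\log R$. \qed

\subsection{Verification of A\ref{a2} for the examples}\label{sec:examples}
We consider $N(b,1)$ magnitudes and exponential magnitudes with mean $e^b$, each with any $\Gamma$ that is not almost everywhere zero. We also consider Poisson magnitudes with mean $e^b$ and $\Gamma(y)=\one\{y\ge1\}$, which is zero-inflated Poisson regression. All three families have a monotone likelihood ratio. In the first two cases $g_b$ has Fisher information $1$, so $|\phi'|\le1$. In the third, $\phi(b)=1-\exp(-e^b)$ is also $1$-Lipschitz.

Let $0<t\le\phi(b)/2$, so that $t\le1/2$ and $\phi\ge t$ on $[b-t,b+t]$. In each case $\bar g_u$ is an exponential family in $y$. Suppose that two members of such a family have natural parameters differing by $\Delta$, and that the variance is at least $v$ between them. The second derivative of the log-partition function is the variance, so their Hellinger affinity is at most $e^{-v\Delta^2/8}$. Their total variation distance is therefore at least $1-e^{-v\Delta^2/8}$. We also use the fact that a Lebesgue density bounded by $B$ has variance at least $1/(12B^2)$.
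\begin{itemize}
\item In the Gaussian case, $\Delta=t$ and $\bar g_u\le1/t$. Hence $v\Delta^2\ge t^4/12$.
\item In the exponential case, let $\mu$ be the smaller of the two rates. Then $\Delta\ge t\mu$ and $\bar g_u\le e^t\mu/t$. Hence $v\Delta^2\ge t^4/(12e)$.
\item In the Poisson case, $\Delta=t$. With $\mu=e^u$, the mean of $\bar g_u$ is $\mu/(1-e^{-\mu})=\mu/2+(\mu/2)\coth(\mu/2)$. The variance is the derivative of this mean in $u$. Since $s\coth s$ is increasing, the variance is at least $\mu/2\ge\phi(u)/2\ge t/2$. Hence $v\Delta^2\ge t^3/2$.
\end{itemize}
In all three cases $\TV(\bar g_b,\bar g_{b\pm t})\ge t^4/C$, so \eqref{eq:info} holds with an absolute constant $\kappa$. \qed

\end{document}
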